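# Semiparametric Causal Inference with Mismeasured or Omitted Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference on counterfactual distributions usually assumes that the confounders are recorded exactly. When they are recorded with error, the standard remedies require a second measurement or a known error distribution. We show that a semiparametric density ratio model (DRM) for a continuous outcome removes this requirement. Any number of sub-Gaussian confounders may each be measured once, with additive errors of arbitrary joint distribution. The baseline distribution, the basis function and its dimension may all be unknown. The counterfactual distributions are then identified under one observable condition, which we show to be sharp.

For a given basis, a least-squares estimator recovers the conditional counterfactual distributions at the root-$n$ rate for every error distribution with finite variance. Marginal counterfactual distributions are harder to estimate, and we determine their worst-case rate up to a constant in the exponent. Finally, we treat covariates omitted from a randomized dose experiment. Under a mild support condition, a DRM with a scalar basis remains identified except in the normal and logistic regression cases.

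## 1 Introduction

An intervention can change the spread and the tails of an outcome as well as its mean. Causal inference has therefore turned increasingly to entire counterfactual distributions (Chernozhukov et al., 2013; Kennedy et al., 2023). Zhang, Reid and Sun (2024) model these distributions by a density ratio model (DRM) (Anderson, 1979), in which each is an exponential tilt of an unspecified baseline. They prove identifiability, and consistency of an empirical likelihood estimator, when the basis is prespecified and the covariates are observed exactly. They leave open the choice of basis and the robustness of the model.

The covariates are often the weakest part of such an analysis. Their application, for instance, includes a first-grade test score, which is an imperfect measurement of ability. In an observational study, adjusting for a noisy confounder leaves a bias that does not shrink with the sample size.

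Most corrections use outside information. Stefanski and Carroll (1987) treat generalized linear models with normal errors of specified covariance. Kuroki and Pearl (2014) and Miao et al. (2018) use a known error mechanism or two proxies. With one proxy, Vollmer et al. (2026) assume a known error mechanism, and Xu and Gretton (2023) assume a deterministic outcome.

Results without outside information go back to Reiersøl (1950) for linear regression. Ben-Moshe (2021) covers several regressors with mutually independent or jointly normal errors. Schennach and Hu (2013) cover a nonlinear regression on one regressor with additive outcome noise, and Pöllänen and Marttinen (2023) apply their theorem to a noisy treatment. Ben-Moshe points to nonlinear models with several mismeasured regressors as an open case.

In this paper, we show that under a DRM the outcome itself does the work of a second measurement. Given the outcome, the true covariates follow an exponential family, and the errors do not respond to its tilting. This difference separates the two. It gives identification with an unknown basis (Theorem 3.1), root-$n$ inference (Theorem 4.1), and rates for the marginal distributions (Theorem 4.2). The same idea gives an identification theorem for covariates that are not measured at all (Theorem 5.1).

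## 2 The problem setup

Let $Z\in\mathbb R^p$ be the true covariates and $A\in\{1,\ldots,K\}$ the treatment. The potential outcomes $Y(a)$ take values in an interval $\mathcal Y$, which may be unbounded. We observe $n$ independent copies of $(Y,X,A)$, where
$$X=Z+\varepsilon .$$
Our targets are the distribution $G(\cdot\mid z,a)$ of $Y(a)$ given $Z=z$, and the distributions
$$F_{a|a'}(y)=\mathbb P\{Y(a)\le y\mid A=a'\}.$$
The former determines the conditional average treatment effect (CATE). The latter determine the law of $Y(a)$, the average treatment effect (ATE), and quantile treatment effects on the treated.

### 2.1 Assumptions for causal inference with hidden covariates

**Consistency.** There is no interference, $Y=Y(A)$, and $\mathbb P(A=a)>0$ for every $a$.

**Unconfoundedness given the true covariates.** $Y(a)\perp A\mid Z$ for every $a$. This need not hold given $X$.

**Classical error.** The vector $\varepsilon$ is independent of $(Z,A,Y(1),\ldots,Y(K))$. Its coordinates may be dependent, skewed, discrete or zero. It need not have moments, and its characteristic function $\varphi$ may have zeros.

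**Sub-Gaussian covariates.** $\mathbb E\exp(c|Z|^2)<\infty$ for some $c>0$.

## 3 A density ratio model with mismeasured covariates

We assume that
$$\mathrm dG(y\mid z,a)=\exp\{\alpha_a(z)+z^\top\eta_a(y)\}\,\mathrm dG_{0a}(y).\tag{1}$$
Here $G_{0a}$ is an unknown $\sigma$-finite measure with full support in $\mathcal Y$, and $\alpha_a(z)$ is the normalizing constant. The function $\eta_a:\mathcal Y\to\mathbb R^p$ is unknown and continuous. We fix $y_0\in\mathcal Y$ and normalize $\eta_a(y_0)=0$.

The linear specification of Zhang, Reid and Sun (2024) is the case $\eta_a(y)=\theta_aq(y)$, with a basis $q(y)\in\mathbb R^d$, a $p\times d$ matrix $\theta_a$, and a common baseline. Leaving $\eta_a$ free amounts to leaving both $q$ and $d$ unspecified. Zhang and Chen (2022) learn the basis when group membership is observed exactly.

### 3.1 DRM makes the hidden covariates an exponential family

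Fix an arm, condition on $A=a$, and drop the index $a$. A DRM can be read in either direction (Chen, 2007). Let $\mu$ be the probability measure proportional to $e^{\alpha(z)}\mathbb P(\mathrm dz\mid A=a)$, and set
$$M(u)=\int e^{u^\top z}\mu(\mathrm dz)\quad(u\in\mathbb C^p),\qquad \kappa(u)=\log M(u)\quad(u\in\mathbb R^p).$$
By Fubini's theorem, $\int e^{c|z|^2+\alpha(z)+z^\top\eta(y)}\mathbb P(\mathrm dz\mid A=a)$ is finite for some $y$. Hence $\mu$ is well defined, $M$ is entire, and $|M(u)|\le Ce^{C|u|^2}$.

By Bayes' rule, $Z$ given $Y=y$ follows the tilt of $\mu$ with natural parameter $\eta(y)$. Write $F$ for the law of $Y$ in this arm and $\psi_y(\xi)=\mathbb E(e^{i\xi^\top X}\mid Y=y)$. Then
$$\psi_y(\xi)=\varphi(\xi)\frac{M(\eta(y)+i\xi)}{M(\eta(y))},\qquad \mathrm dF(y)\propto M(\eta(y))\,\mathrm dG_0(y).\tag{2}$$
Since $\psi_y$ is continuous in $y$, the observed law determines it for every $y\in\mathcal Y$.

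### 3.2 Flat directions

Call $b\in\mathbb R^p\setminus\{0\}$ **flat** if, for every $y$, the derivative of $\log\{\psi_y(\xi)/\psi_{y_0}(\xi)\}$ along $b$ is constant in $\xi$ near the origin. By (2) and analytic continuation, this means that
$$\partial_b\kappa(u+\eta(y))-\partial_b\kappa(u)\ \text{ does not depend on }u\in\mathbb R^p.\tag{3}$$

**Condition (R).** The arm has no flat direction.

This condition involves only the observed law. If $b$ is flat, integrating (3) along $\mathbb Rb$ shows that the conditional laws of $b^\top Z$ given $Y=y$ are translates of one another. Each of the following therefore implies (R):

1. No nonzero combination $b^\top X$ follows a pure location model given $Y$.
2. $Z$ is bounded, and no nonzero combination $b^\top X$ is independent of $Y$. For example, it suffices that the curve $y\mapsto\mathbb E(X\mid Y=y)$ lies in no hyperplane.
3. $p=1$, $X$ depends on $Y$, and $Z$ given $Y$ is not normal.

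The second statement uses the fact that tilting preserves the support.

### 3.3 Identifiability of the counterfactual distributions

A *specification* is a joint law satisfying Section 2.1 and (1). Tildes mark a second specification.

**Theorem 3.1.**

*(i) Suppose that two specifications give the same law of $(Y,X,A)$, and that (R) holds in every arm. Then $\tilde\eta_a=\eta_a$ for all $a$, and there is $\tau\in\mathbb R^p$ such that*
$$\tilde G(\cdot\mid z+\tau,a)=G(\cdot\mid z,a)\quad\text{for all }a.$$
*If both errors have mean zero, one may take $\tau=0$. In either case, the two specifications give the same joint law of*
$$\big(A,\ G(\cdot\mid Z,1),\ldots,G(\cdot\mid Z,K)\big).$$
*In particular, every $F_{a|a'}$ is identified, as are the distributions of the CATE and of the conditional quantile effects.*

*(ii) Conversely, suppose that an arm has a flat direction and $\eta\not\equiv0$. Then there is an error distribution under which the law of $(Y,X)$ in that arm also arises from a specification of the arm with $\tilde\eta\ne\eta$.*

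Thus, when $\eta\not\equiv0$, Condition (R) is necessary and sufficient for an arm to determine its tilt under every error distribution. Some tail condition is also needed. If $Z$ given $Y=y$ is Poisson with mean $e^{\eta(y)}$ and $\varepsilon$ is Poisson, then $X$ itself satisfies a DRM with a different tilt.

When $q(y)=y$ is known, comparing two versions of (2) leads to a functional equation of Reiersøl's type. An unknown curve $\eta$ requires a different argument. As $y$ varies, the complex zeros of $M(\eta(y)+\cdot)$ move rigidly while the error factor stays fixed, and their motion reveals $\eta$. Separating a common convolution factor through zeros is an idea from blind channel identification (Xu et al., 1995). There one assumes that the channels share no zeros; here the alternative specification is subject to no such assumption. All proofs are in the supplementary material.

## 4 Inference without the error distribution

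For estimation in arm $a$ we add the following condition.

**Condition (E).** The outcome space is $\mathcal Y=[0,1]$ with $y_0=0$, and $F$ has a continuous positive density $f$. The tilt is $\eta=\theta q$, where $q$ is known and real analytic on a neighbourhood of $[0,1]$, has linearly independent coordinates, and satisfies $q(0)=0$. Finally, $\mathbb E\varepsilon=0$ and $\mathbb E|\varepsilon|^2<\infty$.

### 4.1 A linear estimating equation

A dot denotes a derivative in $y$. Define
$$m(y)=\mathbb E(X\mid Y=y),\qquad \gamma_y(\xi)=\mathbb E[\{X-m(y)\}e^{i\xi^\top X}\mid Y=y],$$
and let $\lambda(\xi)=\mathbb E(\varepsilon e^{i\xi^\top\varepsilon})/\varphi(\xi)$ wherever $\varphi(\xi)\ne0$. Differentiating the exponential family gives
$$\partial_y\mathbb E\{g(X)\mid Y=y\}=\dot\eta(y)^\top\mathbb E[\{Z-m(y)\}g(X)\mid Y=y]\tag{4}$$
for functions $g$ of at most linear growth. Taking $g(x)=e^{i\xi^\top x}$ and substituting $Z=X-\varepsilon$, we obtain
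$$\partial_y\psi_y(\xi)=\dot q(y)^\top\theta^\top\{\gamma_y(\xi)-\lambda(\xi)\psi_y(\xi)\}.\tag{5}$$
At each frequency, the error enters only through the $d$ numbers $\theta^\top\lambda(\xi)$, which do not depend on $y$.

To eliminate them, let $w(y)=(k^{-2}\sin k\pi y)_{k\ge1}$, a continuously differentiable curve in $\ell^2$. For a $p\times d$ matrix $\vartheta$, set
$$r(\xi;\vartheta)=\int_0^1\{\dot w\,\psi_y(\xi)+w\,\dot q^\top\vartheta^\top\gamma_y(\xi)\}\,\mathrm dy,\qquad B(\xi)=\int_0^1 w\,\dot q^\top\psi_y(\xi)\,\mathrm dy .$$
Integration by parts turns (5) into
$$r(\xi;\theta)=B(\xi)\,\theta^\top\lambda(\xi).\tag{6}$$
So $r(\xi;\theta)$ and the $d$ columns of $B(\xi)$ are linearly dependent. This remains true where $\varphi(\xi)=0$, since then $B(\xi)=0$. We therefore use the criterion
$$Q(\vartheta)=\int_{|\xi|\le1}\det\operatorname{Gram}\{B(\xi),r(\xi;\vartheta)\}\,\mathrm d\xi ,$$
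where Gram denotes the matrix of Hermitian inner products of these $d+1$ vectors. It is a nonnegative quadratic polynomial in $\vartheta$, and $Q(\theta)=0$.

Once $\theta$ is known, the baseline needs no deconvolution. Since $m(y)=\nabla\kappa(\eta(y))$, equation (2) gives
$$\mathrm dG_0(y)\propto e^{-\ell(y)}\mathrm dF(y),\qquad \ell(y)=\int_0^y m(s)^\top\theta\dot q(s)\,\mathrm ds.\tag{7}$$
The formula for $\ell$ is the path sampling identity (Gelman and Meng, 1998). It is linear in the covariates, so errors with mean zero leave it unchanged.

### 4.2 Algorithms for the counterfactual distributions

**Algorithm 1: conditional distributions.** The input is the $n_a$ pairs $(Y_j,X_j)$ in arm $a$.

1. Divide $[0,1]$ into $\lceil n_a^{2/3}\rceil$ equal bins. In each bin, estimate $m$ and $\psi$ by sample means and $\gamma$ by the unbiased sample covariance. Use zero in bins with fewer than two observations.
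2. Substitute these estimates into $r$, $B$ and $Q$. Let $\hat\theta$ minimize the quadratic $\hat Q$.
3. Form $\hat\ell$ from (7), and put
$$\hat\Gamma(y,v)=\frac{\sum_j\mathbf 1(Y_j\le y)\exp\{v^\top q(Y_j)-\hat\ell(Y_j)\}}{\sum_j\exp\{v^\top q(Y_j)-\hat\ell(Y_j)\}} .$$
4. Return $\hat G(y\mid z,a)=\hat\Gamma(y,\hat\theta^\top z)$.

The distribution $F_{a|a}$ is observed directly. For $a'\ne a$, we also need the law $\Pi$ of $\theta^\top Z$ given $A=a'$. Suppose that $Z$ lies in a fixed compact set on which $|\theta^\top z|\le\bar v$, with $\bar v$ known. Equation (6) supplies the logarithmic derivative of $t\mapsto\varphi(\theta t)$. We integrate it, as Li and Vuong (1998) do with replicates.

**Algorithm 2: marginal distributions.** The input includes a weight function $\omega$ on $\mathbb R^d$.

1. Compute the estimator of $\theta$ from half of arm $a$, and call it $\check\theta$. Compute $\hat B$ and $\hat r$ from the other half.
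2. Set $\hat\Lambda(\xi)=\hat B(\xi)^+\hat r(\xi;\check\theta)$ if the least singular value of $\hat B(\xi)$ is at least $n^{-1/2}$, and set $\hat\Lambda(\xi)=0$ otherwise. Here $+$ denotes the pseudoinverse.
3. Let $\hat\chi$ be the empirical characteristic function of $X$ in arm $a'$. Let $\hat\phi(t)$ be the projection onto the closed unit disc of
$$\hat\chi(\check\theta t)\exp\Big\{-i\int_0^1t^\top\hat\Lambda(s\check\theta t)\,\mathrm ds\Big\}.$$
4. Among distributions on $\{|v|\le\bar v\}$, choose $\hat\Pi$ whose characteristic function is closest to $\hat\phi$ in $L^1(\omega)$.
5. Return $\hat F_{a|a'}(y)=\int\hat\Gamma(y,v)\,\hat\Pi(\mathrm dv)$.

### 4.3 Theoretical properties

Root-$n$ inference requires no rank assumption beyond the identifying condition.

**Theorem 4.1.** *Suppose that (R) and (E) hold in arm $a$. Then $\hat\theta$ and $\hat G(y\mid z,a)$ are asymptotically linear with square-integrable influence functions. They are therefore jointly asymptotically normal at rate $\sqrt n$ at any finite set of points $(y,z)$. Moreover, for every $C<\infty$,*
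$$\sup_{y\in[0,1],\,|z|\le C}|\hat G(y\mid z,a)-G(y\mid z,a)|=O_p(n^{-1/2}).$$

For the marginal distributions the error law does matter. Let $\sigma(t)$ be the minimum over $0\le s\le1$ of the least singular value of $B(s\theta t)$.

**Theorem 4.2.** *Suppose that (R) and (E) hold in arm $a$ and that $Z$ is bounded as in Section 4.2. Let $\mathcal D_n=\sup_y|\hat F_{a|a'}(y)-F_{a|a'}(y)|$.*

*(i) Suppose that $\sigma(t)\ge c(1+|t|)^{-\nu}$ for some $c>0$ and $\nu\ge0$. Take $\omega(t)=(1+|t|)^{-k}$ with $k>2\nu+d+3$. Then $\mathcal D_n=O_p(n^{-1/2})$.*

*(ii) Take $\omega$ to be the uniform density on $\{|t|\le1/\log n\}$. With no further condition on the error, there is $c>0$ such that*
$$\mathcal D_n=O_p\{\exp(-c\log n/\log\log n)\},$$
*uniformly over the law of $Z$ in arm $a'$.*

*(iii) The rate in (ii) cannot be improved beyond the value of $c$. There is an example with $p=d=1$ and $K=2$ in which the error is known to be standard normal and the law of $(Y,Z)$ in arm 1 is known, with the following property. For large $n$, every estimator of $F_{1|2}(1/2)$ errs by at least $\exp(-6\log n/\log\log n)$ with probability at least $1/3$, for some law of $Z$ in arm 2.*

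The condition in (i) is a version of the ordinary smoothness assumption of deconvolution. For example, it holds for a binary $Z$ with Laplace error and $q(y)=y$. Part (iii) reverses the usual order of difficulty: with normal errors, the conditional counterfactual distribution is estimable at rate $n^{-1/2}$, while its population average is not estimable at any polynomial rate.

## 5 A density ratio model with omitted covariates

Now suppose that a real dose $t$ is randomized and no covariates are recorded. They contribute an additive term $U$ to the tilt. This term is independent of the dose and has an arbitrary distribution. With a scalar basis, the model is
$$\mathrm dG_v(y)=\exp\{\alpha(v)+vq(y)\}\,\mathrm dG_0(y),\qquad Y(t)\mid U\sim G_{t+U}.\tag{8}$$
The probability measure $G_0$ and the measurable function $q$ are unknown, and the dose coefficient is absorbed into $q$. We assume that $q(Y)$ is nondegenerate and that $\alpha$ is finite on $\mathbb R$. The outcome may be discrete. The data reveal only the mixtures $F_t=\mathbb E\,G_{t+U}$.

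Omitting $U$ can bias a nonlinear regression even under randomization (Gail et al., 1984). For proportional hazards models, Elbers and Ridder (1982) showed that such heterogeneity is nonetheless identifiable under a moment condition. The next theorem is a counterpart for the DRM, with no moment condition on $U$.

**Theorem 5.1.** *Suppose that the support of $q(Y)$ is bounded above, is bounded below, or has a finite accumulation point. Suppose also that $q(Y)$ is neither normal nor two-valued under $G_0$. If $(\tilde q,\tilde G_0,\tilde U)$ gives the same $F_t$ for all real $t$, then for some constant $c$,*
$$\tilde G_{v+c}=G_v\ \text{ for all }v,\qquad \tilde U\overset d=U+c .$$
*If in each specification either the basis or the omitted term is bounded, any open interval of doses suffices. The conclusion can fail when $q(Y)$ is normal or two-valued.*

One outcome per unit thus identifies the distribution of the conditional dose–response curves $t\mapsto G_{t+U}$. One may also read $t+U$ as the dose actually received. Then $U$ is a Berkson error, which Schennach (2013) handles in nonparametric regression by means of an instrument.

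## 6 Discussion

The DRM is usually adopted to share information across treatment groups. We have shown that its structure also identifies causal effects from imperfect covariates. Under Condition (R), one noisy measurement determines the counterfactual distributions and the span of the basis functions in use. For a given basis, it also yields root-$n$ inference for the conditional distributions.

These conclusions have limits. They rely on a tilt that is linear in the true covariates and on an error that is independent of them. Condition (R) fails, for example, if $Z$ is jointly normal within an arm and $p>d$, and estimation should be expected to be unstable near such cases. We do not claim that the estimators are efficient, and we have not studied them numerically. Theorem 5.1 concerns identification only, and its omitted covariates are not confounders. Estimation with an unknown basis, and inference that remains valid near a flat direction, are natural next problems.

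---

# Supplementary Materials

## S1 Proofs

We use three standard facts.

- **Zeros** (Chirka, 1989). The zero set of a nonzero entire function on $\mathbb C^p$ is a locally finite union of irreducible hypersurfaces, which are points when $p=1$. The order of vanishing along a hypersurface is additive under products. A meromorphic function of order zero along every irreducible hypersurface is entire and has no zeros.
- **Hadamard's theorem.** Two nonzero entire functions on $\mathbb C$ of growth order at most two, with the same zeros and multiplicities, have ratio $e^P$ for a polynomial $P$ of degree at most two.
- **Subgroups.** A closed subgroup of $\mathbb R^p$ is a countable union of cosets of a linear subspace, which is its identity component. If it contains a connected set through the origin, it therefore contains the span of that set.

The last fact has a useful consequence. For a continuous function $D$, the vectors $v$ for which $D(\cdot+v)-D$ is constant form a closed subgroup, and the constant is linear in $v$ on its identity component.

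Within an arm, let $L$ be the span of $\eta(\mathcal Y)$. Write $o(S)$ for the order of $M$ along an irreducible hypersurface $S$.

**Lemma S1.** *Let $b\in\mathbb R^p$. Suppose that each irreducible component of $\{M=0\}$ is invariant under translation by $\mathbb Rb$ or under translation by $L$. Then $b=0$ or $b$ is flat.*

*Proof.* Fix $v\in L$ and real $s,t$, and consider
$$R(u)=\frac{M(u+sb+tv)M(u)}{M(u+sb)M(u+tv)} .$$
Its order along $S$ is $o(S+sb+tv)+o(S)-o(S+sb)-o(S+tv)$. If any term is nonzero, then $S$ is a translate of a component of $\{M=0\}$. It is then invariant under $sb$ or under $tv$, and the terms cancel in pairs. Hence $R=e^P$ with $P$ entire.

By Hadamard's theorem, $P$ has degree at most two on every complex line through the origin. It is therefore a polynomial of degree at most two. On $\mathbb R^p$, divide $\log R$ by $st$ and let $s,t\to0$. The limit $h=\partial_b\partial_v\kappa$ is also such a polynomial.

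The growth bound on $M$ and Jensen's inequality give $|\kappa(u)|\le C(1+|u|^2)$. For any smooth, compactly supported $\zeta$,
$$\int h(\rho u)\zeta(u)\,\mathrm du=\rho^{-2}\int\kappa(\rho u)\,\partial_b\partial_v\zeta(u)\,\mathrm du$$
stays bounded as $\rho\to\infty$. So $h$ is constant. Taking $v=\eta(y)$ and integrating along $v$ gives (3). ∎

### Proof of Theorem 3.1

**Part (i), Step 1: an identity between zero sets.** Fix an arm. For small $\xi$, the error factor cancels from $\psi_y(\xi)/\psi_{y_0}(\xi)$. Equating the two expressions for this ratio and continuing analytically gives
$$M(u+\eta(y))\,\tilde M(u)=c(y)\,\tilde M(u+\tilde\eta(y))\,M(u),\qquad u\in\mathbb C^p,\tag{9}$$
with $c(y)>0$.

Let $S$ be a component of $\{M=0\}$, and let $H=\{v\in\mathbb R^p:S+v=S\}$, a closed subgroup. Put $N(v)=o(S+v)$ and $\tilde N(v)=\tilde o(S+v)$. Taking orders in (9) shows that
$$N(v+\eta(y))-\tilde N(v+\tilde\eta(y))\ \text{ does not depend on }y,\qquad v\in\mathbb R^p.\tag{10}$$
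By local finiteness, within a bounded set of vectors $v$, the functions $N$ and $\tilde N$ are supported on finitely many cosets of $H$. These cosets are closed. Hence:

($\ast$) Every $v_0$ has a neighbourhood in which $N$ and $\tilde N$ vanish outside $v_0+H$.

**Step 2: the tilt is identified.** Let $\delta=\tilde\eta-\eta$ and fix $y_1\in\mathcal Y$. Write $s=\eta(y)-\eta(y_1)$, $\tilde s=\tilde\eta(y)-\tilde\eta(y_1)$ and $N_1(v)=\tilde N(v+\delta(y_1))$. Then (10) becomes
$$N(v+s)-N_1(v+\tilde s)=N(v)-N_1(v).\tag{11}$$
Let $y$ be close to $y_1$, so that $s$ and $\tilde s$ are small. If $s\notin H$, take $v=-s$. The right side of (11) vanishes by ($\ast$), so $N_1(\tilde s-s)=N(0)>0$. By ($\ast$) again, $\tilde s-s\in H$. There are now two cases.

- Suppose $\tilde N\equiv0$. The preceding conclusion is then impossible, so $s\in H$. Thus $\eta$ is locally constant modulo $H$.
- Suppose $\tilde N\not\equiv0$, and choose $v_1$ with $N_1(v_1)>0$. If $\tilde s\notin H$, taking $v=v_1-\tilde s$ in (11) gives $s-\tilde s\in H$ in the same way. If both $s$ and $\tilde s$ lie in $H$, so does their difference. Thus $\delta$ is locally constant modulo $H$.

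The interval $\mathcal Y$ is connected and $\eta(y_0)=\delta(y_0)=0$. So $H$ contains either $L$ or the span of $\delta(\mathcal Y)$. This holds for every component $S$. Lemma S1 and (R) give $\delta(y)=0$ for every $y$.

**Step 3: the arms share one location shift.** At $y_0$, equation (2) reads $\varphi(\xi)M_a(i\xi)=\tilde\varphi(\xi)\tilde M_a(i\xi)$. By analytic continuation from small $\xi$, the function $D=\tilde\kappa_a-\kappa_a$ is the same for every $a$. By (9), $D(\cdot+\eta_a(y))-D$ is constant for all $a$ and $y$. Hence $D(v)=\tau^\top v$ on $L_*=L_1+\cdots+L_K$, for some $\tau\in L_*$.

For $v\in L_*$ it follows that
$$\frac{\tilde M_a(\eta_a(y)+v)}{\tilde M_a(\eta_a(y))}=e^{\tau^\top v}\frac{M_a(\eta_a(y)+v)}{M_a(\eta_a(y))}.$$
These ratios are conditional moment generating functions. With $P_*$ the orthogonal projection onto $L_*$, we obtain
$$(P_*\tilde Z,Y,A)\overset d=(P_*Z+\tau,Y,A).$$
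The second part of (2) gives $\mathrm d\tilde G_{0a}\propto e^{-\tau^\top\eta_a}\mathrm dG_{0a}$, so $\tilde G(\cdot\mid z+\tau,a)=G(\cdot\mid z,a)$. These distributions depend on $z$ only through $P_*z$, which proves the statement about the joint law. Unconfoundedness gives $F_{a|a'}(y)=\mathbb E\{G(y\mid Z,a)\mid A=a'\}$. If both errors are centred, then $\mathbb E\tilde Z=\mathbb EX=\mathbb EZ$, and $\tau=0$.

**Part (ii).** Let $b$ be flat. By (3) and the subgroup fact, there is $g\in L$ with $\partial_b\kappa(u+v)-\partial_b\kappa(u)=g^\top v$ for all $v\in L$. Integrating along $b$,
$$\kappa(u+tb+v)-\kappa(u+tb)=\kappa(u+v)-\kappa(u)+t\,g^\top v.\tag{12}$$
Fix a small $\rho>0$. Let $e=-\rho g$ if $g\neq0$, and otherwise let $e$ be a small nonzero vector of $L$. In both cases $1+e^\top b>0$. Define
$$T=I+be^\top,\qquad \tilde\eta=T^{-1}\eta,\qquad \tilde\kappa(u)=\kappa(Tu)+\tfrac12\rho(1+e^\top b)(g^\top u)^2 .$$
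Then $\tilde\eta\ne\eta$, because $e\in L\setminus\{0\}$. Also, $\tilde\kappa$ is the cumulant generating function of a sub-Gaussian law $\tilde\mu$.

We have $g^\top\tilde\eta=g^\top\eta/(1+e^\top b)$. Apply (12) with $t=e^\top u$. Up to a term free of $u$,
$$\tilde\kappa(u+\tilde\eta)-\tilde\kappa(u)=\kappa(u+\eta)-\kappa(u)+(e+\rho g)^\top u\;g^\top\eta .$$
The last term vanishes in both cases, so (9) holds.

Keep $Y\sim F$, and let $\tilde Z$ given $Y=y$ be the tilt of $\tilde\mu$ by $\tilde\eta(y)$. This satisfies (1) with baseline $\mathrm dF/\tilde M(\tilde\eta)$. Take $\varepsilon\sim\tilde\mu$ and $\tilde\varepsilon\sim\mu$. By (9), the two versions of $\psi_y$ agree. Finally, $\tilde Z$ is sub-Gaussian, because both $\tilde\varepsilon$ and $\tilde Z+\tilde\varepsilon\overset d=Z+\varepsilon$ are. ∎

### Proof of Theorem 4.1

We condition on the treatment assignments and write $n$ for $n_a$. Let $\mathbb E_Y$ denote expectation given the outcomes. Put $X_j^\circ=X_j-m(Y_j)$ and $E_j^\circ=e^{i\xi^\top X_j}-\psi_{Y_j}(\xi)$.

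**Lemma S2.** *Let $T(y)$ be a coordinate of $m(y)$, $\psi_y(\xi)$ or $\gamma_y(\xi)$. Let $e_j$ be the corresponding coordinate of $X_j^\circ$, $E_j^\circ$ or $X_j^\circ E_j^\circ-\gamma_{Y_j}(\xi)$. For every continuous $k:[0,1]\to\ell^2$,*
$$\sup_{\xi\in\mathbb R^p}\mathbb E_Y\Big\|\int_0^1k(\hat T-T)\,\mathrm dy-\frac1n\sum_j\frac{k(Y_j)}{f(Y_j)}e_j\Big\|^2=o_p(n^{-1}).$$
*Moreover, $\int|\hat m-m|=o_p(1)$ and $\sup_y|\int_0^y(\hat m-m)\dot q^\top|=O_p(n^{-1/2})$.*

*Proof.* Let $J$ be the number of bins and $n_l$ the count in bin $l$. By Chernoff's bound and continuity of $f$, the ratio $Jn_l/\{nf(y)\}$ tends to one in probability, uniformly over $l$ and over $y$ in bin $l$. Conditional second moments of $X$ are bounded. Hence, by (4), $T$ is Lipschitz in $y$ uniformly in $\xi$.

On bin $l$ we can therefore write
$$\hat T(y)-T(y)=n_l^{-1}\sum_{j\in l}e_j+\zeta_l+O(J^{-1}).\tag{13}$$
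For sample means, $\zeta_l=0$. For the sample covariance, $\zeta_l$ is the sum of $-\{n_l(n_l-1)\}^{-1}\sum_{j\ne j'}X_j^\circ E_{j'}^\circ$ and terms linear in $X_j^\circ,E_j^\circ$ with coefficients $O(1/(Jn_l))$. Given the outcomes, the $\zeta_l$ are independent and centred, with variance $O(n_l^{-2}+J^{-2}n_l^{-1})$.

Integrate (13) against $k$. The last term contributes $O(n^{-2/3})$, and the $\zeta_l$ contribute conditional variance $o_p(1/n)$. The coefficient of $e_j$ is $n_l^{-1}\int_lk=n^{-1}\{k(Y_j)/f(Y_j)+o_p(1)\}$, uniformly in $j$. The $e_j$ are conditionally independent and centred with bounded variance, so the first claim follows.

The second claim follows directly from (13). For the third, apply Kolmogorov's maximal inequality to the sums over complete bins. The largest contribution of an incomplete bin has square at most $CJ^{-2}\sum_l\sup_{y\in l}|\hat m-m|^2=O_p(1/n)$. ∎

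**Step 1: $Q$ has only one zero.** Suppose that $Q(\theta+\Delta)=0$, and put $b(y)=\Delta\dot q(y)$. The sines are complete and the coordinates of $\dot q$ are linearly independent, so $B(0)$ is injective. For small $\xi$, therefore, $B(\xi)$ is injective and $r(\xi;\theta+\Delta)-r(\xi;\theta)$ lies in its range. Using completeness again,
$$b(y)^\top\gamma_y(\xi)/\psi_y(\xi)=\dot q(y)^\top\beta(\xi)\quad\text{for all }y,$$
for some vector $\beta(\xi)$. By (2), $\gamma_y/\psi_y=(\nabla M/M)(\eta(y)+i\xi)-m(y)+\lambda(\xi)$. So the meromorphic functions
$$h_y(u)=\frac{\partial_{b(y)}M}{M}(u+\eta(y))-b(y)^\top m(y)$$
satisfy $h_y(i\xi)=\dot q(y)^\top\{\beta(\xi)-\Delta^\top\lambda(\xi)\}$ for small $\xi$.

Choose $y_1,\ldots,y_d$ such that the $\dot q(y_j)$ form a basis. By analytic continuation, every $h_y$ is a linear combination of $h_{y_1},\ldots,h_{y_d}$. All polar hypersurfaces of all the $h_y$ thus belong to one countable family.

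Let $S$ be a component of $\{M=0\}$ that is not invariant under $L$. Let $H$ be its group of real translations and $V$ the identity component of $H$. Modulo $V$, the analytic curve $\eta$ is nonconstant, so it meets each coset of $H$ at countably many $y$. Hence $S-\eta(y)$ belongs to the countable family for only countably many $y$. For every other $y$, the function $\partial_{b(y)}M/M$ has no pole along $S$.

Near a generic point of $S$, the function $M$ is a nonvanishing factor times a positive power of a local defining function $g$ with $\mathrm dg\ne0$. The absence of a pole forces $\partial_{b(y)}g=0$ on $S$. Thus the constant vector field $b(y)$ is tangent to $S$. Its small translations map an open piece of $S$ into $S$, and so preserve $S$ by irreducibility. We conclude that $b(y)\in V$, and by continuity this holds for every $y$.

Lemma S1 and (R) now give $b\equiv0$, and hence $\Delta=0$. A nonnegative quadratic with a unique zero has a positive definite Hessian.

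**Step 2: the estimator $\hat\theta$.** By Lemma S2, the columns of $\hat B$ and the coefficients of the affine map $\hat r$ are asymptotically linear in the Hilbert space $L^2(\{|\xi|\le1\};\ell^2)$. They are also $O_p(1)$ uniformly in $\xi$. Indeed, $|\hat\psi|\le1$, and $\int|\hat\gamma_y|\,\mathrm dy\le Cn^{-1}\sum_j|X_j|$ with probability tending to one.

Each coefficient of $\hat Q$ is the integral of a polynomial in inner products of these vectors. Its first-order expansion has a remainder bounded by $O_p(1)$ times the squared $L^2$ error, which is $O_p(1/n)$. The coefficients are therefore asymptotically linear. By Step 1, the minimizer is a smooth function of them near their limits. Hence $\hat\theta$ is asymptotically linear.

**Step 3: the estimator $\hat G$.** Let $g_v=\exp(v^\top q-\ell)$ and $\Psi(y,v)=\int_0^yg_v\,\mathrm dF$. By (7),
$$G(y\mid z,a)=\Gamma(y,\theta^\top z),\qquad \Gamma(y,v)=\Psi(y,v)/\Psi(1,v).$$
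Lemma S2 and Step 2 show that $\hat\ell-\ell$ has supremum norm $O_p(n^{-1/2})$ and total variation $o_p(1)$.

Let $F_n$ be the empirical distribution of $Y$, so that $\|F_n-F\|_\infty=O_p(n^{-1/2})$. Integration by parts gives $\int_0^yg_v(\hat\ell-\ell)\,\mathrm d(F_n-F)=o_p(n^{-1/2})$. Uniformly in $y$ and in bounded $v$, we thus have
$$\int_0^ye^{v^\top q-\hat\ell}\,\mathrm dF_n-\Psi(y,v)=\int_0^yg_v\,\mathrm d(F_n-F)-\int_0^yg_v(\hat\ell-\ell)\,\mathrm dF+o_p(n^{-1/2}).$$
Both integrals on the right are uniformly $O_p(n^{-1/2})$. The first is a centred sample mean. The second equals
$$\int_0^y\{\hat m(s)^\top\hat\theta-m(s)^\top\theta\}\dot q(s)\{\Psi(y,v)-\Psi(s,v)\}\,\mathrm ds,$$
which is asymptotically linear by Lemma S2 and Step 2. Taking the ratio and expanding in $v$ from $\theta^\top z$ to $\hat\theta^\top z$ completes the proof. ∎

### Proof of Theorem 4.2

**Step 1: the characteristic function of $\Pi$.** Let $\phi$ be this characteristic function, and let $\chi$ be that of $X$ in arm $a'$. Write $\Lambda=\theta^\top\lambda$. Since $\|B(\xi)\|\le C|\varphi(\xi)|$, we have $|\varphi(s\theta t)|\ge\sigma(t)/C$ for $0\le s\le1$. When $\sigma(t)>0$,
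$$\phi(t)=\chi(\theta t)e^{-I(t)},\qquad I(t)=i\int_0^1t^\top\Lambda(s\theta t)\,\mathrm ds,$$
and (6) gives $|\Lambda(s\theta t)|\le C/\sigma(t)$.

Let $\mathbb E'$ denote expectation given the assignments, the first half of arm $a$, and the outcomes in its second half. In this step, $C$ denotes $O_p(1)$ quantities that are fixed under this conditioning and free of $s$ and $t$. We claim that
$$\mathbb E'|\hat\phi(t)-\phi(t)|\le C(1+|t|)^3\sigma(t)^{-2}n^{-1/2}.\tag{14}$$
Write $\sigma=\sigma(t)$, which is bounded above. The claim is trivial if $\sigma<2n^{-1/2}$, so assume otherwise.

The functions $B$, $r$ and $\chi$ are Lipschitz in $\xi$, because $X$ has bounded conditional second moments. Put
$$e=\|\hat B(s\check\theta t)-B(s\theta t)\|+\|\hat r(s\check\theta t;\check\theta)-r(s\theta t;\theta)\|.$$
Lemma S2 and Theorem 4.1 give $\mathbb E'e^2\le C(1+|t|)^2/n$. The same bound holds for $\mathbb E'|\hat\chi(\check\theta t)-\chi(\theta t)|^2$.

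Whenever the threshold in Algorithm 2 is met, $\hat\Lambda-\Lambda=\hat B^+(\hat r-\hat B\Lambda)$. If $e\le\sigma/2$, the threshold is met and $|\hat\Lambda-\Lambda|\le Ce/\sigma^2$. If $e>\sigma/2$, then
$$|\hat\Lambda-\Lambda|\le|\Lambda|+\sqrt n\,e(1+|\Lambda|)\le C(e+\sqrt n\,e^2)/\sigma^2 .$$
Integrating over $s$ bounds $\mathbb E'|\hat I-I|$ by the right side of (14), where $\hat I$ is the plug-in version of $I$. Treating the cases $|\hat I-I|\le1$ and $|\hat I-I|>1$ separately gives
$$|\hat\phi-\phi|\le C\{|\hat\chi(\check\theta t)-\chi(\theta t)|/\sigma+|\hat I-I|\}.$$
This proves (14).

In case (ii), $\sigma$ is bounded below on the support of $\omega$ for large $n$, because $B(0)$ is injective. In both cases, therefore, $\int|\hat\phi-\phi|\,\omega=O_p(n^{-1/2})$. Let $g(t)=\int e^{it^\top v}\,\mathrm d(\hat\Pi-\Pi)$. By the choice of $\hat\Pi$,
$$\int|g|\,\omega=O_p(n^{-1/2}).\tag{15}$$
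The previous proof gives $\sup|\hat\Gamma-\Gamma|=O_p(n^{-1/2})$ on $[0,1]\times\{|v|\le\bar v\}$. It remains to bound $\int\Gamma(y,v)\,\mathrm d(\hat\Pi-\Pi)$.

**Step 2: part (i).** Multiply $\Gamma(y,\cdot)$ by a smooth, compactly supported function equal to one on $\{|v|\le\bar v\}$. Every derivative of the product is bounded uniformly in $y$. Its Fourier transform is therefore at most $C(1+|t|)^{-k}$. Fourier inversion and (15) give the result.

**Step 3: part (ii).** Put $\rho=1/\log n$ and $D=\lfloor\log n/(8\log\log n)\rfloor$. On the unit ball, the Taylor polynomial of degree $2D$ of $g(\rho\,\cdot)$ has remainder at most $C^D\rho^{2D}/(2D)!$.

The coefficients of a polynomial of degree $2D$ are at most $C^D$ times its mean modulus on that ball. This follows by expanding it in Legendre polynomials on an inscribed cube. By (15), for every multi-index $j$ with $|j|\le D$,
$$\Big|\int v^j\,\mathrm d(\hat\Pi-\Pi)\Big|\le C^DD!\,\rho^{-D}\Big\{O_p(n^{-1/2})+\frac{\rho^{2D}}{(2D)!}\Big\}=O_p(n^{-1/9}),$$
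uniformly in $j$. Here we used $D!\rho^{-D}\le n^{1/4}$, $\rho^D\le n^{-1/8}\log n$ and $C^D=n^{o(1)}$.

The function $\Gamma(y,\cdot)$ is bounded and holomorphic on a complex neighbourhood of $[-\bar v,\bar v]^d$, uniformly in $y$. Its Chebyshev coefficients therefore decay geometrically. Truncation at total degree $D$ has error $O(e^{-cD})$, and the absolute monomial coefficients of the truncation sum to at most $C^D$. Thus
$$\sup_y\Big|\int\Gamma(y,v)\,\mathrm d(\hat\Pi-\Pi)\Big|=O_p(e^{-cD}+C^Dn^{-1/9})=O_p(e^{-cD}).$$
The bounds depend on arm $a'$ only through the fixed compact set containing $Z$.

**Step 4: part (iii).** We use moment matching in a normal mixture, as in Cai and Low (2011). Let $\mathbb P(A=1)=1/2$, $q(y)=y$, $\theta_1=2$ and $\theta_2=0$, with uniform baselines. Then $G(1/2\mid z,1)=1/(1+e^z)$.

Let $\pi_0$ be the arcsine law on $[-1,1]$, and let $T_N$ be the Chebyshev polynomial of odd degree $N$. Give $Z$ the law $\pi_0$ in arm 1, and one of the two laws $(1\pm T_N/2)\pi_0$ in arm 2. Conditions (R) and (E) hold in arm 1, and the propensity score lies in $[2/5,2/3]$.

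With $x_k=(2k+1)\pi$, we have
$$\frac1{1+e^z}=\frac12-\sum_{k\ge0}\frac{2z}{z^2+x_k^2},\qquad \int\frac{zT_N(z)}{z^2+x^2}\,\pi_0(\mathrm dz)=\frac{(-1)^{(N-1)/2}}{\sqrt{1+x^2}\,(x+\sqrt{1+x^2})^N}\quad(x>0).$$
All terms of the integrated series have the same sign. Keeping only $k=0$ shows that the two values of $F_{1|2}(1/2)$ differ by at least $7^{-N}/2$.

The two laws of $Z$ in arm 2 share their moments of order below $N$, and their other moments differ by at most one. Expand the normal translation density in Hermite polynomials and apply the Cauchy–Schwarz inequality. The $L^1$ distance between the two densities of $X$ is then at most $(\sum_{k\ge N}1/k!)^{1/2}\le(2/N!)^{1/2}$. In arm 2 the outcome is uniform and independent of $X$.

Choose the least odd $N$ with $N!\ge n^3$, so that $N\sim3\log n/\log\log n$. The total variation distance between the two sample laws tends to zero. Every estimator therefore errs by at least $7^{-N}/4$ with probability at least $1/2-o(1)$ under one of them. Since $3\log7<6$, the claim follows. ∎

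### Proof of Theorem 5.1

If $q$ is bounded, then $v\mapsto G_v(E)$ extends to a bounded holomorphic function on a strip around the real axis, for every event $E$. So $t\mapsto F_t(E)$ is real analytic. It is also real analytic if $U$ is bounded. In these cases, equality on an interval implies equality for all $t$, which we now assume.

**Step 1: removing $U$.** Let $s_-<s_+$ be the endpoints of the support of $q(Y)$, possibly infinite. Put $w_s(v)=e^{\alpha(v)+sv}$. The derivative $\alpha'$ decreases from $-s_-$ to $-s_+$. Hence $w_s$ decays exponentially in both directions when $s_-<s<s_+$, and
$$W(z)=\int e^{\alpha(v)+zv}\,\mathrm dv$$
is holomorphic for $s_-<\operatorname{Re}z<s_+$.

At a finite endpoint, $w_s$ is positive and monotone: increasing at $s_+$ and decreasing at $s_-$. By Fatou's lemma, $W$ tends to infinity there along the real axis. If the endpoint is an atom of $q(Y)$, then $w_s$ is bounded. In that case $\int e^{zv}\,\mathrm dw_s(v)=-zW(s+z)$ whenever $s+z$ lies in the open strip, and the left side is continuous up to $\operatorname{Re}z=0$. This defines the boundary values $W(s+i\xi)$ for $\xi\ne0$.

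Both baselines are equivalent to every $F_t$. Let $g=\mathrm dG_0/\mathrm d\tilde G_0$. After discarding a null set of outcomes, we have, with $s=q(y)$ and $\tilde s=\tilde q(y)$,
$$g(y)\,\mathbb Ew_s(t+U)=\mathbb E\tilde w_{\tilde s}(t+\tilde U)\quad\text{for almost every }t.\tag{16}$$
Integrability and monotonicity in $t$ show that $s$ is interior, the upper endpoint or the lower endpoint exactly when $\tilde s$ is.

Since $q(Y)$ is not two-valued, we can choose $y_0$ with $q(y_0)$ interior. Subtract constants so that $q(y_0)=\tilde q(y_0)=0$; this changes neither family. Both signs of $s$ now occur.

Take Fourier transforms in (16), using the Stieltjes measures in the endpoint cases. Dividing by the identity at $y_0$ cancels the characteristic functions of $U$ and $\tilde U$ near zero. We obtain
$$g(y)W(s+z)\tilde W(z)=g(y_0)\tilde W(\tilde s+z)W(z)$$
for small nonzero imaginary $z$. This identity extends to the common strip of holomorphy. In the endpoint cases, the extension uses the fact that a holomorphic function vanishing continuously on a boundary segment is zero.

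Let $k=\log W$ and $\tilde k=\log\tilde W$, which are strictly convex on the real axis. On a nonempty real interval,
$$k(s+z)-k(z)+\log\{g(y)/g(y_0)\}=\tilde k(\tilde s+z)-\tilde k(z).\tag{17}$$
By strict convexity, $s$ and $\tilde s$ have the same sign.

**Step 2: the basis is identified.** The left side of (17) is analytic on $(s_-,s_+-s)$ if $s>0$, and on $(s_--s,s_+)$ if $s<0$. It is unbounded at each finite end. The same holds for the right side, so the two intervals coincide. Hence $\tilde s_\pm=s_\pm$. It also follows that $\tilde s=s$ for $s\ge0$ if $s_+$ is finite, and for $s\le0$ if $s_-$ is finite.

If both endpoints are finite, this gives $\tilde q=q$. If only $s_+$ is finite, the argument shows that $\tilde q-q$ is constant on $\{q\ge q(y_1)\}$ for every interior reference point $y_1$. Letting $q(y_1)\to-\infty$ gives $\tilde q=q$. The case in which only $s_-$ is finite is symmetric.

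Suppose now that both endpoints are infinite. Then $k'$ and $\tilde k'$ are analytic diffeomorphisms of $\mathbb R$, being mean maps of natural exponential families with full support. Differentiate (17):
$$k'(s+z)-k'(z)=\tilde k'(\tilde s+z)-\tilde k'(z).$$
Setting $z=0$ gives $\tilde s=\varsigma(s)$ for an analytic function $\varsigma$ with $\varsigma(0)=0$. The support has an accumulation point, so the identity holds for all real $s$.

Differentiate in $s$, and then take the logarithmic derivative in $z$. With $h=k'''/k''$, we get $h(s+z)=\tilde h(\varsigma(s)+z)$. Thus $h=\tilde h$, and every number $\varsigma(s)-s$ is a period of $h$.

If $\varsigma$ is not the identity, then $h$ has an interval of periods and is constant. So $k''(z)=Ce^{hz}$. Since $k'$ maps onto $\mathbb R$, we must have $h=0$. Then $k$ is quadratic, so $e^\alpha$ is proportional to a normal density, and $q(Y)$ is normal. This case was excluded. Hence $\tilde q=q$.

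**Step 3: the baseline and $U$ are identified.** Let $D=\tilde k-k$ and $\delta(y)=\log\{g(y)/g(y_0)\}$. Equation (17) now says that $D(s+z)-D(z)=\delta(y)$ whenever $z$ and $s+z$ are interior. In particular, $\delta(y)=0$ if $s=0$, and $D$ is bounded near any endpoint that is an atom.

Take outcomes $y,y'$ with $s=q(y)>0>s'=q(y')$. Then
$$-s'\delta(y)=\int_{s'}^0\{D(s+z)-D(z)\}\,\mathrm dz=\int_0^s\{D(z)-D(s'+z)\}\,\mathrm dz=-s\,\delta(y').$$
Therefore $\delta=cq$ for one constant $c$. This gives $G_v=\tilde G_{v+c}$ for all $v$.

We now have $\mathbb E\,G_{t+U}=\mathbb E\,G_{t+\tilde U-c}$. Take the Fourier transform of the densities at an interior value $s$. Since $W(s+i\xi)$ has only isolated zeros, $U$ and $\tilde U-c$ have the same characteristic function.

**Step 4: the exceptions.** In the normal case, $G_v=N(v,1)$ with $U=0$ gives the same mixtures as $\tilde G_v=N(v,1/2)$ with $\tilde U\sim N(0,1/2)$.

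In the two-valued case, let $L_1,L_2$ be independent standard logistic variables. Take $G_v\{1\}=\mathbb P(L_1\le v)$ with $U=-L_2/2$, and $\tilde G_v\{1\}=\mathbb P(L_2/2\le v)$ with $\tilde U=-L_1$. Both give $F_t\{1\}=\mathbb P(L_1+L_2/2\le t)$. In each example $\tilde q=2q$, so the two families are not shifts of one another. ∎

**Remark.** The support condition in Theorem 5.1 cannot simply be deleted. Consider the discrete normal family $G_v\{j\}\propto e^{-\rho(j-v)^2/2}$ on $j\in\mathbb Z$. It has the form $G_v\{j\}=p_\rho(v-j)$ for a symmetric probability density $p_\rho$. Precision $\rho$ with $U\sim p_{\rho'}$ then gives the same mixtures as precision $\rho'$ with $U\sim p_\rho$.
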